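# Minimax rates for branching integral curves in high order tensor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** High order tensors are used in diffusion MRI to trace fibers that cross, merge and branch, but the known minimax theory for these models excludes points where fiber directions coincide. We consider a β-Hölder tensor field on a domain in $\mathbf R^d$ that is a sum of $R\ge2$ rank-one terms and has order at least $2R$. The weights are bounded above and below, the directions lie in a fixed cone, and no separation between them is assumed. The field is observed with Gaussian noise at $n$ uniform locations, and the target is the set of fibers issuing from a point. If $\beta<2R-1$, no estimator is uniformly consistent. If $\beta\ge2R-1$ and the set of directions is Lipschitz, the minimax risk is
$$n^{-\beta/((2R-1)(2\beta+d))}\exp\{-\Theta(\sqrt{\log n})\}.$$
For $R=2,3$ the Lipschitz condition holds automatically when $\beta\ge 2R-1$, so the threshold and the rate are then determined by the smoothness of the tensor alone. Under an ordering condition, the same results hold for a single outer branch.

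*Key words and phrases:* minimax rate, branching fibers, high angular resolution diffusion imaging, differential inclusion, moment matching.

## 1. Introduction

### 1.1. Formulation of the problem and results

At random points $X_1,\dots,X_n$ of a bounded open convex set $G\subset\mathbf R^d$, $d\ge2$, we observe
$$Y_i=B\underline D(X_i)+\Sigma^{1/2}(X_i)\xi_i. \tag{1}$$
Here $B$ is a known matrix, $\xi_i$ is noise, and $\underline D$ lists the distinct components of a symmetric tensor $D$ of even order $M$. Write $x=(t,y)\in\mathbf R\times\mathbf R^{d-1}$. The tensor is generated by $R\ge2$ fiber populations:
$$D(x)=\sum_{r=1}^R\lambda_r(x)\,(1,u_r(x))^{\otimes M},\qquad \lambda_-\le\lambda_r(x)\le\lambda_+,\quad |u_r(x)|\le U, \tag{2}$$
where $0<\lambda_-<\lambda_+$ and $U>0$ are fixed. A fiber issuing from the origin is the graph of an absolutely continuous solution of
$$\dot y(t)\in\{u_1(t,y(t)),\dots,u_R(t,y(t))\}\ \text{ for a.e. }t\in[0,T],\qquad y(0)=0. \tag{3}$$

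For twice continuously differentiable tensors in model (1), Banerjee, Sakhanenko and Zhu [4], [5] obtained the optimal rate $n^{-2/(d+3)}$ for integral curves. Their nondegeneracy condition fails when two populations merge into one, as in the stem of a "Y" pattern. We allow the $u_r$ to come arbitrarily close and to coincide. Put
$$m=2R-1,\qquad \delta_n=n^{-\beta/(m(2\beta+d))},$$
where β is the Hölder smoothness of $D$. For $M\ge2R$ and Gaussian noise, we prove the following about estimating the solution set of (3) in any $\mathcal L_p$-norm.

* If $\beta<m$, the minimax risk does not tend to zero. In particular, two bounded derivatives of the tensor do not suffice to trace branching fibers.
* If $\beta\ge m$ and the set $\{u_1,\dots,u_R\}$ is Lipschitz in $x$, the minimax risk lies between $\delta_ne^{-C\sqrt{\log n}}$ and $\delta_ne^{-c\sqrt{\log n}}$ for large $n$, with $0<c<C$.
* If $\beta\ge m$ and $R\le3$, the Lipschitz condition is automatic.

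Under an ordering condition that makes it identifiable, the same statements hold for an individual outer branch. This covers each arm of a "Y".

The quantity $\delta_n$ is the rate for estimating the directions at a single point (see section 5). In the nondegenerate theory, integration along a fiber lowers the effective dimension from $d$ to $d-1$. For branching fibers it still helps, but only by the factor $\exp\{-\Theta(\sqrt{\log n})\}$. For two populations in $\mathbf R^3$ the exponent is $1/9$ at $\beta=3$ and stays below $1/6$ for every β. The exponent in [4] is $1/3$.

### 1.2. Neuroimaging motivation

A diffusion MRI scanner measures signal loss along a set of gradient directions, which determine $B$. A second order tensor has only one leading direction per voxel. Higher order tensors [21] were introduced to describe voxels containing several. Tracking through branching, fanning and kissing configurations is still among the main challenges of the field [12, Challenge 23].

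The statistical theory of fiber tracking began with Koltchinskii, Sakhanenko and Cai [18]. Global lower bounds for vector fields are due to Sakhanenko [23], and the estimator for model (1) is due to Carmichael and Sakhanenko [9]. Recently Chang, Hu and Mostajeran [10] treated manifolds and active sampling, and Oh and Sakhanenko [20] found joint limits for curves that may overlap and then separate. In both papers each vector field is observed directly. In (1) only the superposition of the populations is observed, which is the source of the difficulty.

The power $1/(2R-1)$ is familiar from finite mixtures (Heinrich and Kahn [17], Wu and Yang [26]) and from super-resolution [1], [6]. Our use of polynomial approximation and moment matching follows Lepski, Nemirovski and Spokoiny [19]; see also [8], [16]. Their functionals are nonsmooth, and the gain over the pointwise rate is logarithmic. A factor $e^{-C\sqrt{\log n}}$ occurs in the lower bound of Aronow and Lopatto [2] for variance estimation. Our automatic Lipschitz property is an analogue for moments of Bronshtein's theorem on hyperbolic polynomials, and its proof borrows the rescaling strategy of Parusiński and Rainer [22].

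Section 2 describes the model. Section 3 states the theorems and the two main constructions. Section 4 contains the proofs, and section 5 discusses scope and limitations.

## 2. Model

### 2.1. Tensor classes

Throughout, $M\ge2R$. We assume that $G$ has volume one and contains the cone $\{0\le t\le T,\ |y|\le Ut\}$, and we fix a compact convex neighborhood $G_0\subset G$ of this cone. The letters $c,C$ denote positive constants that depend only on the fixed parameters and may change from line to line.

Let $\beta>0$, $L>0$ and $l=\lceil\beta\rceil-1$. The class $\mathcal D_\beta$ consists of the fields (2) on $G$ whose partial derivatives of orders $1,\dots,l$ are bounded by $L$, and whose derivatives of order $l$ are $(\beta-l)$-Hölder with constant $L$. No regularity is imposed on $\lambda_r$ or $u_r$ separately.

We take the summands of (2) as the fiber directions. The pseudo-eigenvectors of [4], [9] are successive best rank-one approximations, and they generally differ from the summands when these are not orthogonal.

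Let $\mu_x$ put mass $\lambda_r(x)$ at $u_r(x)$, and let $V_D(x)$ be its support. The components of $D(x)$ are the moments of $\mu_x$ of orders $0,\dots,M$. Write $d_H$ for the Hausdorff distance. The following lemma is a variant of the moment comparison inequalities in [17], [26].

**Lemma 1.** *Let $k\ge1$. Consider two nonzero measures in a fixed Euclidean ball, each consisting of at most $k$ atoms of mass at least $\lambda_-$, with supports $S\ne S'$. If their moments of orders $0,\dots,2k-1$ differ by at most ε, then*
$$d_H(S,S')^{2k-2}\operatorname{diam}(S\cup S')\le C\varepsilon.$$
*In particular, $d_H(S,S')\le C\varepsilon^{1/(2k-1)}$.*

Thus $V_D(x)$ is determined by $D(x)$ and is continuous in $x$. For a fixed $L_1>0$, let $\mathcal D_\beta^{\rm Lip}$ be the subclass of $\mathcal D_\beta$ on which
$$d_H(V_D(x),V_D(x'))\le L_1|x-x'|,\qquad x,x'\in G_0.$$
For unit vectors $\omega\in\mathbf R^{d-1}$ put $H_D(x,\omega)=\max_r\langle\omega,u_r(x)\rangle$.

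### 2.2. Fans and outer branches

The *fan* $\mathcal F_D$ is the solution set of (3). It is nonempty by Filippov's existence theorem for continuous compact-valued maps [3, Ch. 2]. It is the population version of a tracking rule that follows every available direction (compare [13]).

Labelled curves are not identifiable in general. If two populations coincide on a slab, exchanging their labels beyond the slab leaves $D$ unchanged. To discuss individual curves, fix a unit vector $e\in\mathbf R^{d-1}$ and $\varkappa\in(0,1)$, and consider the following condition.

**(O)** The labels can be chosen so that $\langle e,u_R-u_r\rangle\ge\varkappa|u_R-u_r|$ on $G$ for all $r$.

For $d=2$ this is no restriction. Under (O),
$$\langle\omega,u_R(x)\rangle=H_D(x,\omega)\quad\text{whenever }|\omega-e|\le\varkappa. \tag{4}$$
These ω span $\mathbf R^{d-1}$, so $u_R$ is determined by $D$ and is continuous. The *outer branch* $\mathcal B_D$ is the solution set of $\dot y=u_R(t,y)$, $y(0)=0$. If $D\in\mathcal D_\beta^{\rm Lip}$, then $u_R$ is Lipschitz and $\mathcal B_D$ is a single curve. When $R=2$, the other arm is the outer branch for $-e$.

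### 2.3. Assumptions and risks

**(A1)** The $X_i$ are independent and uniform on $G$. The $\xi_i$ are i.i.d., independent of the locations, with mean zero and identity covariance.

**(A2)** The matrix $B$ has full column rank. The eigenvalues of $\Sigma(x)$ lie in a fixed compact subset of $(0,\infty)$.

**(A3)** The $\xi_i$ are Gaussian.

For $1\le p\le\infty$, let $d_p$ be the Hausdorff distance between sets of curves induced by the $\mathcal L_p[0,T]$-norm. Define
$$\mathcal R_{n,p}(\mathcal D)=\inf_{\widehat{\mathcal F}}\sup_{D\in\mathcal D}\mathbf E\,d_p(\widehat{\mathcal F},\mathcal F_D).$$
Define $\mathcal R^\circ_{n,p}(\mathcal D)$ in the same way, with target $\mathcal B_D$ and with the supremum restricted to fields satisfying (O).

## 3. Main results

### 3.1. Theorems

In the following statements $1\le p\le\infty$, and $\mathcal R_n$ denotes either $\mathcal R_{n,p}$ or $\mathcal R^\circ_{n,p}$.

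**Theorem 1.** *Assume (A1)–(A3) and $\beta\ge2R-1$. There is $C<\infty$ such that, for all large $n$,*
$$\mathcal R_n(\mathcal D_\beta^{\rm Lip})\ge\delta_n\exp(-C\sqrt{\log n}).$$

**Theorem 2.** *Assume (A1), (A2) and $\beta\ge2R-1$. There is $c>0$ such that, for all large $n$,*
$$\mathcal R_n(\mathcal D_\beta^{\rm Lip})\le\delta_n\exp(-c\sqrt{\log n}).$$

The next two theorems concern the class defined by the smoothness of the tensor alone.

**Theorem 3.** *Assume (A1)–(A3) and $0<\beta<2R-1$. Then $\inf_n\mathcal R_n(\mathcal D_\beta)>0$.*

**Theorem 4.** *Let $R\in\{2,3\}$ and $\beta\ge2R-1$. Then $\mathcal D_\beta=\mathcal D_\beta^{\rm Lip}$ for a sufficiently large $L_1$.*

**Corollary 1.** *Assume (A1)–(A3) and $R\in\{2,3\}$. Uniformly consistent estimation over $\mathcal D_\beta$ is possible if and only if $\beta\ge2R-1$. In that case*
$$\mathcal R_n(\mathcal D_\beta)=n^{-\beta/((2R-1)(2\beta+d))}\exp\{-\Theta(\sqrt{\log n})\}.$$

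### 3.2. Parametric subclass of tensors

For a measure ν on the line, let $s_k=s_k(\nu)$ be its moments. Put $\Gamma_0=(s_{i+j})$ and $\Gamma_1=(s_{i+j+1})$, where $0\le i,j<R$. Suppose ν has exactly $R$ atoms $v_r$, with masses $\lambda_r$. With $W=(\lambda_r^{1/2}v_r^j)_{r,j}$ we have $\Gamma_0=W^\top W$ and $\Gamma_1=W^\top\operatorname{diag}(v_r)W$. Hence the atoms are the eigenvalues of $J=\Gamma_0^{-1/2}\Gamma_1\Gamma_0^{-1/2}$, and
$$\det\Gamma_0=\prod_r\lambda_r\prod_{r<r'}(v_r-v_{r'})^2. \tag{5}$$

Fix such a measure $\nu^*$. Since $\Gamma_0$ is positive definite, for every real $z$ there is a positive measure $\nu_z$ with exactly $R$ atoms and moments $s_0(\nu^*),\dots,s_{m-1}(\nu^*),z$. This is the odd truncated Hamburger theorem [11], and the family $\nu_z$ is the Prony curve of [1]. Its matrix is
$$J(z)=J(0)+z\,\mathbf b\mathbf b^\top,\qquad |\mathbf b|^2\ge1/s_{m-1},$$
where $\mathbf b$ is the last column of $\Gamma_0^{-1/2}$. The eigenvalues are simple, so the atoms $v_1(z)<\dots<v_R(z)$ and the masses $\lambda_r(z)$ are real analytic.

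The function $\Lambda(z)=v_R(z)$ is nondecreasing, and $\Lambda(z)\sim|\mathbf b|^2z$ as $z\to+\infty$. Testing $J(z)$ on a vector orthogonal to $\mathbf b$ shows that Λ is bounded below. Therefore Λ is strictly increasing and is not a polynomial.

For the lower bounds, let $\nu^*$ have equal rational masses in $(\lambda_-,\lambda_+)$ at the points $(2r-R-1)/R$. By symmetry $\nu^*=\nu_0$. Choose $z_0>0$ so small that, for $|z|\le z_0$, the masses stay in $[\lambda_-,\lambda_+]$ and the atoms in $[-1,1]$. Require also that Λ be holomorphic near the disc $|z|\le5z_0$. For $0\le\sigma\le\min(1,U)$ and $|z|\le z_0$ define
$$D[\sigma,z]=\sum_r\lambda_r(z)\,(1,\sigma v_r(z)e)^{\otimes M}.$$
This tensor satisfies (2) and (O). Its components are fixed multiples of $\sigma^ks_k(\nu_z)$, $0\le k\le M$, and those with $k<m$ do not depend on $z$. Thus, for a fixed vector $\mathbf a$,
$$\underline D[\sigma,z]=\underline D[\sigma,0]+\sigma^mz\,\mathbf a+O(\sigma^{m+1}|z|). \tag{6}$$

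### 3.3. A special lemma and ideas of the proofs

Let $\mathcal M$ be the set of nonzero measures on $[-1,1]$ that consist of at most $R$ atoms, each of mass at least $\lambda_-$, and have total mass at most $R\lambda_+$.

**Lemma 2.** *There is a constant $C_*$ with the following property. For every $\alpha\in(0,1/2]$ and $\nu^*\in\mathcal M$ there is a real polynomial $q$, of degree at most $C_*\log(1/\alpha)$ and with coefficients bounded by $\exp\{C_*\log^2(1/\alpha)\}$, such that*
$$|\max\operatorname{supp}\nu-q(z)|\le\alpha$$
*whenever $\nu\in\mathcal M$ and $z\in\mathbf R$ satisfy*
$$\max_{k<m}|s_k(\nu)-s_k(\nu^*)|\le\alpha^{C_*},\qquad |s_m(\nu)-z|\le\alpha^{C_*}. \tag{7}$$

The degree is logarithmic in $1/\alpha$ uniformly over all collisions of atoms.

Estimation is hardest where all $R$ directions lie within roughly $\delta_n$ of one another. There the rescaled moments of order less than $m$ are easy to estimate, while the moment of order $m$ is at the noise level. The displacement of a fiber is an integral of the nonlinear function Λ of that moment. Polynomials of degree $K$ approximate Λ with error $e^{-\Theta(K)}$. Estimating them without bias multiplies the variance by $e^{O(K^2)}$, whereas averaging along a fiber divides it by a power of $n$. This permits $K\asymp\sqrt{\log n}$. Priors with $K$ matching moments show that no estimator can do essentially better.

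## 4. Proofs

### 4.1. Proof of Lemma 1

Let $Z=S\cup S'$. There is a unit vector ω such that
$$|\langle\omega,v-v'\rangle|\ge c|v-v'|\quad\text{for all }v,v'\in Z, \tag{8}$$
because each of the boundedly many pairs excludes only a thin band of the sphere. Projecting on ω reduces the claim to the line.

Put $\rho=d_H(S,S')$. By symmetry, assume that some $u\in S$ is at distance ρ from $S'$. At most $k-1$ of the numbers $|v-u|$, $v\in Z$, lie in $(0,\rho)$. Hence there is $r\in(0,\rho)$ differing from every $|v-u|$ by at least $\rho/(2k)$. On the complex circle $|\zeta-u|=r$ we have $|\zeta-v|\ge c\max(\rho,|v-u|)$ for $v\in Z$. So $\Pi(\zeta)=\prod_{v\in Z}(\zeta-v)$ has modulus at least $c\rho^{2k-1}\operatorname{diam}Z$ there. The polynomial
$$P(v)=\frac1{2\pi i}\oint_{|\zeta-u|=r}\frac{\Pi(\zeta)-\Pi(v)}{\Pi(\zeta)(\zeta-v)}\,d\zeta$$
has degree at most $2k-1$ and coefficients bounded by $C/(\rho^{2k-2}\operatorname{diam}Z)$. It equals 1 at the points of $Z$ inside the circle and 0 at the others. Its integrals against the two measures therefore differ by at least $\lambda_-$, which proves the lemma. ∎

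### 4.2. Proof of Lemma 2

Put $\eta=\alpha^{C_1}$. We choose $C_1$ first and $C_*$ last, and no other constant depends on $C_*$. Since $\alpha\le1/2$, constant factors can be absorbed into powers of $1/\alpha$.

*Case 1: $\det\Gamma_0(\nu^*)\le\eta$.* By (7), $\det\Gamma_0(\nu)\le2\eta$. By (5), each of the two measures either has fewer than $R$ atoms or has two atoms within $\eta_1=C\eta^{1/(R(R-1))}$ of each other. In the latter event, merge those two. The resulting measures have at most $R-1$ atoms, and their moments of order less than $m$ differ by at most $C\eta_1$. By Lemma 1 with $k=R-1$, the largest atoms of ν and $\nu^*$ differ by at most $C\eta_1^{1/(2R-3)}$. This is at most α if $C_1$ is large, so a constant $q$ works.

*Case 2: $\det\Gamma_0(\nu^*)>\eta$.* Now $\|\Gamma_0^{-1}\|\le\alpha^{-C}$. Form $J(z)$, $\nu_z$ and Λ from $\nu^*$ as in section 3.2. Let $Q(z)$ be the discriminant of the characteristic polynomial of $J(z)$, divided by $\det\Gamma_0$. The characteristic polynomial is affine in $z$. Hence $Q$ is a real polynomial of degree at most $2R-2=m-1$, with coefficients bounded by $\alpha^{-C}$. By (5),
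$$Q(z)=\prod_r\lambda_r(z)^{-1},\qquad z\in\mathbf R.$$
For large $z$ we have $\lambda_R(z)\le s_{m-1}\Lambda(z)^{1-m}$, and always $\lambda_r(z)\le s_0$. Letting $z\to+\infty$ shows that the coefficient of $z^{m-1}$ in $Q$ is at least $c$.

Suppose $(\nu,z)$ satisfies (7) with $C_*$ large. Then ν has $R$ atoms, and its matrix $J$ is within $\alpha^{C_*-C}$ of $J(z)$. Consequently
$$|\max\operatorname{supp}\nu-\Lambda(z)|\le\alpha/2,\qquad c_2\le Q(z)\le C_2, \tag{9}$$
where $c_2=\frac12(R\lambda_+)^{-R}$ and $C_2=2\lambda_-^{-R}$. The second bound follows from (5) for ν. Put $F=1-Q/C_2$ and $\kappa=c_2/(3C_2)$. Every such $z$ satisfies $|F(z)|\le1-3\kappa$.

We next extend Λ holomorphically to $\Omega=\{\zeta\in\mathbf C:|F(\zeta)|<1\}$. By the maximum principle, the components of Ω are simply connected. Since $Q\ne0$ on Ω, the eigenvalues of $J(\zeta)$ form holomorphic branches on each component.

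A component that meets $\mathbf R$ is symmetric under conjugation, and it meets $\mathbf R$ in an interval. Otherwise a path joining two of its real points, together with its reflection, would wind around an omitted real point. On such a component take the branch that equals Λ on this interval. On the other components set $\Lambda=0$. By the bounds on $Q$, the set Ω lies in a disc of radius $\alpha^{-C}$ about zero. Hence $|\Lambda|\le\alpha^{-C}$ on Ω.

Choose $r\in(1-2\kappa,1-\kappa)$ such that $\mathcal C=\{|F|=r\}$ is smooth. It is an algebraic curve of bounded degree, so its length is at most $\alpha^{-C}$ by Crofton's formula. Since $|F'|\le\alpha^{-C}$ on the disc, $\mathcal C$ is at distance at least $\alpha^C$ from $\{|F|\le1-3\kappa\}$. As in the classical theory of approximation on lemniscates [25], define the polynomial
$$q(z)=\frac1{2\pi i}\int_{\mathcal C}\Lambda(\zeta)\frac{F(\zeta)^k-F(z)^k}{F(\zeta)^k(\zeta-z)}\,d\zeta.$$
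Its degree is less than $km$, and its coefficients are bounded by $\alpha^{-Ck}$. For $|F(z)|\le1-3\kappa$, Cauchy's formula gives
$$|\Lambda(z)-q(z)|\le\alpha^{-C}\Big(\frac{1-3\kappa}{1-2\kappa}\Big)^k.$$
This is at most $\alpha/2$ for $k=\lceil C\log(1/\alpha)\rceil$. Take real parts of the coefficients and use (9). ∎

### 4.3. Proof of Theorem 2

It suffices to treat $p=\infty$. Write $\delta=\delta_n$ and put
$$A=e^{c_*\sqrt{\log n}},\qquad h_0=n^{-1/(2\beta+d)},\qquad \varepsilon=A\delta^m,\qquad \sigma=A^{m+1}\delta.$$
Then $\delta^m=h_0^\beta=(nh_0^d)^{-1/2}$. The small constant $c_*$ is chosen in Proposition 1. The other constants do not depend on it, and $n$ is always large enough. Every fixed power of $A$ is $n^{o(1)}$.

Divide $[0,T]$ into cells of equal length $\ell\asymp h_0^{2/3}$. Since $m\ge3$, we have $\ell^\beta\le C\delta^2$. Let $\|\cdot\|$ denote the supremum over $G_0$ and over tensor components.

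By Lemma 1, if the moments up to order $m$ of two of our measures (or of their projections) differ by $O(\varepsilon)$, then their supports satisfy
$$d_H\le A\delta,\qquad\text{and}\qquad d_H\le\delta/A\ \text{ if either support has diameter at least }\sigma/2. \tag{10}$$

From a subsample of size $n'$ we form the kernel estimator
$$\check D(x)=\frac1{n'h^d}\sum_i\mathcal K\Big(\frac{X_i-x}h\Big)(B^\top B)^{-1}B^\top Y_i. \tag{11}$$
Here $\mathcal K$ is bounded, is supported in the unit ball, integrates to one, and has vanishing moments of orders $1,\dots,l$. On $G_0$, for small $h$, the bias is $O(h^\beta)$ and the variance is $O(1/(n'h^d))$.

**Proposition 1.** *Let $c_*$ be small enough. Fix $\widetilde D\in\mathcal D_\beta$, a unit vector ω, and points $x_1,\dots,x_n\in G_0$ whose first coordinates are equally spaced with step $\ell/n$. There is a statistic $\widehat\Theta$, based on $\lfloor n/A\rfloor$ observations, such that*
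$$\mathbf E\Big(\widehat\Theta-\frac1n\sum_iH_D(x_i,\omega)\Big)^2\le2\delta^2/A^2$$
*for all $D\in\mathcal D_\beta$ with $\|D-\widetilde D\|\le\varepsilon$.*

*Proof.* Put $H_i^0=H_{\widetilde D}(x_i,\omega)$. If the projection of $V_{\widetilde D}(x_i)$ on ω has diameter at least $\sigma/2$, set $\widehat H_i=H_i^0$. By (10), its error is at most $\delta/A$.

Otherwise, push forward the measures of $\widetilde D$ and $D$ at $x_i$ under $u\mapsto(\langle\omega,u\rangle-H_i^0)/\sigma$. By (10), the images $\nu_i^*$ and $\nu_i$ belong to $\mathcal M$. With $\alpha=A^{-m-2}$, their moments of order less than $m$ differ by at most
$$C\varepsilon\sigma^{1-m}\le CA\delta\le\alpha^{C_*}.$$
Let $q_i(z)=\sum_{k\le K}q_{ik}z^k$ be the polynomial of Lemma 2 for $\nu_i^*$, where $K\le C\log A$.

We have $s_m(\nu_i)=\mathcal S_i(\underline D(x_i))$ for a known linear functional $\mathcal S_i$ of norm at most $C\sigma^{-m}$. Compute $\check D_1,\dots,\check D_K$ from disjoint subsamples of a common size $n'\ge n/A^2$, with bandwidth $h=h_0\alpha^{C_*/\beta}$. Set
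$$Z_{ij}=\mathcal S_i(\check D_j(x_i)),\qquad \widehat H_i=H_i^0+\sigma\sum_{k=0}^Kq_{ik}\prod_{j=1}^kZ_{ij}.$$
The mean $z_i=\mathbf EZ_{ij}$ satisfies $|z_i-s_m(\nu_i)|\le C\sigma^{-m}h^\beta\le\alpha^{C_*}$. By independence, $\mathbf E\widehat H_i=H_i^0+\sigma q_i(z_i)$. By Lemma 2, the bias of $\widehat H_i$ is at most $\sigma\alpha=\delta/A$. The same bound therefore holds for $\widehat\Theta=n^{-1}\sum_i\widehat H_i$.

For the variance, note that $|z_i|\le C$ and
$$\mathbf EZ_{ij}^2\le C+C\delta^{-2m}/(n'h^d)\le A^C.$$
So the covariance of the $k$-fold products at $i$ and $i'$ is always at most $A^{Ck}$ in modulus. If $|x_i-x_{i'}|>2h$, the kernels have disjoint supports, and $\mathbf EZ_{ij}Z_{i'j}=z_iz_{i'}(1-1/n')$. The covariance is then at most $kC^k/n'$ in modulus. The proportion of pairs with $|x_i-x_{i'}|\le2h$ is at most $4h/\ell+1/n\le Ch_0^{1/3}$. Summing standard deviations over $k$ gives
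$$(\operatorname{Var}\widehat\Theta)^{1/2}\le\delta\,e^{C\log^2A}h_0^{1/6}=\delta\,n^{Cc_*^2}h_0^{1/6}.$$
This is at most $\delta/A$ if $c_*$ is small. ∎

A fan can contain too many curves for a union bound. The next proposition shows that it is enough to control polynomial arcs.

**Proposition 2.** *Let $D,D'\in\mathcal D_\beta^{\rm Lip}$ and $\|D-D'\|\le2\varepsilon$. Suppose that*
$$\Big|\int_I(H_D-H_{D'})((t,P(t)),\omega)\,dt\Big|\le C\ell\delta/A \tag{12}$$
*for every cell $I$, every unit ω, and every polynomial $P$ of degree at most $l$ whose graph over $I$ lies in $G_0$. Then $d_\infty(\mathcal F_D,\mathcal F_{D'})\le C'\delta/A$. If both fields satisfy (O), the same bound holds for their outer branches.*

*Proof.* Let $y\in\mathcal F_D$. The function $w(x)=\operatorname{diam}V_D(x)$ is Lipschitz on $G_0$. For a cell $I$ put $E=\{t\in I:w(t,y(t))\le\sigma\}$. We show that (12) holds with $y$ in place of $P$, and we construct a measurable selection $f(t)\in\operatorname{conv}V_{D'}(t,y(t))$ whose integral follows $y$.

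*Cells with $|E|\le\ell/A^2$.* By (10),
$$\int_Id_H\big(V_D(t,y(t)),V_{D'}(t,y(t))\big)\,dt\le2\ell\delta/A.$$
This gives (12) for $y$. Let $f(t)$ be the point of $\operatorname{conv}V_{D'}(t,y(t))$ nearest to $\dot y(t)$. Then $\int_I|f-\dot y|\le2\ell\delta/A$.

*Cells with $|E|>\ell/A^2$.* Let $\bar u(x)$ be the barycenter of $\mu_x$, and let $\varsigma^2(x)=\int|u-\bar u(x)|^2d\mu_x$. Both are rational functions of $D(x)$ with denominators bounded below, so they have bounded β-Hölder norms. Also $\varsigma\asymp w$.

Let $g$ solve $\dot g=\bar u(t,g)$ and agree with $y$ at the left end of $I$. Put $S=\max_Iw(t,g(t))$. Since $|\dot y-\dot g|\le S+C|y-g|$, Gronwall's inequality gives $|y-g|\le C\ell S$ on $I$. Hence $\varsigma(t,g(t))\le C(\sigma+\ell S)$ on $E$.

The function $\varsigma^2(t,g(t))$ is within $C\ell^\beta\le C\delta^2$ of its Taylor polynomial of degree $l$. The Remez inequality [7] states that $\sup_I|P|\le(4|I|/|E|)^l\sup_E|P|$ for polynomials of that degree. Therefore
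$$S^2\le CA^{2l}(\sigma^2+\ell^2S^2+\delta^2).$$
Since $A^l\ell\to0$, we obtain $S\le CA^l\sigma$. It follows that $w(t,y(t))\le CA^l\sigma$ on all of $I$. Moreover, $y$ is within $C\ell A^l\sigma+C\delta^2\le\delta/A$ of the Taylor polynomial of $g$ of degree $l$, whose graph lies in $G_0$. As $H_D$ and $H_{D'}$ are Lipschitz, (12) holds for $y$.

The integrals over $I$ of measurable selections of $\operatorname{conv}V_{D'}(t,y(t))$ form a compact convex set. Its support function is $\int_IH_{D'}((t,y(t)),\omega)\,dt$. Since $\langle\omega,\dot y\rangle\le H_D((t,y),\omega)$, some selection $f$ satisfies $|\int_I(f-\dot y)|\le C\ell\delta/A$. By (10) and the bound on $w$, it also satisfies $\int_I|f-\dot y|\le C\ell A^l\sigma\le\delta/A$.

*Conclusion.* Summing over cells, $\bar y(t)=\int_0^tf$ is uniformly within $C\delta/A$ of $y$. Hence
$$\operatorname{dist}\big(\dot{\bar y}(t),\operatorname{conv}V_{D'}(t,\bar y(t))\big)\le C\delta/A\quad\text{a.e.}$$
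We now use Filippov's estimate and the Filippov–Ważewski relaxation theorem [3, Ch. 2, §4]. For a Lipschitz compact-valued map, a curve that satisfies the convexified inclusion up to an error $\eta>0$ is within $C\eta$ of a solution of the original inclusion with the same initial point. So $y$ is within $C\delta/A$ of $\mathcal F_{D'}$. Exchanging $D$ and $D'$ proves the first claim.

Finally let $y$ be the outer branch of $D$. Sum (12) along $y$ over complete cells. By (10), an incomplete cell contributes at most $\ell A\delta\le\delta/A$. By (4),
$$\sup_t\Big|\int_0^t(u_R-u_R')(s,y(s))\,ds\Big|\le C\delta/A,$$
where $u_R'$ belongs to $D'$. Gronwall's inequality gives the second claim. ∎

*The estimator.* Fix a sequence that is $\|\cdot\|$-dense in $\mathcal D_\beta^{\rm Lip}$, or in its subclass (O) if the target is $\mathcal B_D$. Below, "choose" means take the first member of this sequence with the stated property, or the first member if there is none. Divide each half of the sample into $\lfloor A/3\rfloor$ groups of size $\lfloor n/A\rfloor$.

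In each group of the first half, compute (11) with $h=h_0$ on a $1/n$-net of $G_0$. The root mean squared error is $O(\sqrt A\,\delta^m)=o(\varepsilon)$. Take componentwise medians over the groups. By the inequalities of Chebyshev and Hoeffding, all medians have error at most $\varepsilon/4$, except with probability $n^Ce^{-cA}\le1/n$. Choose $\widetilde D$ within $\varepsilon/2$ of all the medians. On this event $\|\widetilde D-D\|<\varepsilon$.

For each cell, take $1/n$-nets of the unit vectors and of the polynomial arcs in Proposition 2. This gives at most $n^C$ triples $(I,P,\omega)$. For each triple, apply Proposition 1 to $n$ points of the arc at equally spaced times, in every group of the second half, and take the median. Conditionally on $\widetilde D$, each group has error at most $3\delta/A$ with probability at least $7/9$. So all medians have this accuracy, except with probability at most $1/n$.

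Choose $\widehat D$ such that $\|\widehat D-\widetilde D\|\le\varepsilon$ and all its averages $n^{-1}\sum_iH_{\widehat D}(x_i,\omega)$ are within $4\delta/A$ of the medians. On the good event, every member of the sequence close enough to $D$ qualifies, by Lemma 1.

Markov's polynomial inequality gives $|P'|\le C/\ell$. Passing from these averages to integral means, and from the nets to all arcs and vectors, therefore costs $O(1/n)$. Thus Proposition 2 applies to $D$ and $\widehat D$ with probability at least $1-2/n$. The loss of $\mathcal F_{\widehat D}$, or of $\mathcal B_{\widehat D}$, is always bounded, so its risk is at most $C\delta/A$. This proves Theorem 2 with $c=c_*/2$. ∎

### 4.4. Proof of Theorem 1

We use the symmetric family of section 3.2. Fix a smooth function $0\le\varphi\le1$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Put $\Phi(\theta)=\int_0^1\Lambda(\theta\varphi(t))\,dt$.

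**Lemma 3.** *For every integer $K\ge1$ there are probability measures $\pi_\pm$ on $[-z_0,z_0]$ with equal moments up to order $K$ such that $|\int\Phi\,d\pi_+-\int\Phi\,d\pi_-|\ge e^{-CK}$.*

*Proof.* Write $\Lambda(z)=\sum a_kz^k$. It is a simple root of $\chi(z,v)=\det(v\Gamma_0-\Gamma_1(z))$. This polynomial has rational coefficients, degree 1 in $z$, and degree $R$ in $v$. Since $a_0$ is rational, so are all the $a_k$. Eisenstein's theorem on algebraic power series with rational coefficients (see [14]) gives a positive integer $N_0$ with $N_0^ka_k\in\mathbf Z$ for all $k\ge1$.

Some $k\in(K,RK+1]$ has $a_k\ne0$. Indeed, suppose not, and let $P$ be the Taylor polynomial of Λ of degree $K$. Then $\chi(z,P(z))$ has degree at most $RK+1$ and vanishes to order $RK+2$, so it is zero. The implicit function theorem gives $\Lambda=P$, a contradiction.

Fix this $k$. The $k$th Taylor coefficient of Φ is $a_k\int\varphi^k$, and its modulus is at least $N_0^{-k}/2$.

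Interpolate Φ at equally spaced nodes $-z_0=\theta_0<\dots<\theta_N=z_0$. Since Φ is holomorphic near the disc of radius $5z_0$, Hermite's remainder formula bounds the error by $C2^{-N}$ on the disc of radius $z_0$. The $k$th coefficients of Φ and of the interpolant thus differ by at most $C2^{-N}z_0^{-k}$. Take $N$ to be a sufficiently large fixed multiple of $K$. If $c_i$ is the $k$th coefficient of the $i$th Lagrange basis polynomial, then
$$\Big|\sum_ic_i\Phi(\theta_i)\Big|\ge N_0^{-k}/4,\qquad \sum_ic_i\theta_i^j=0\quad(0\le j\le K).$$
The Lagrange denominators have modulus $(2z_0/N)^Ni!(N-i)!\ge(z_0/3)^N$, so $\sum|c_i|\le C^N$. Take for $\pi_\pm$ the normalized positive and negative parts of the weights $c_i$. ∎

For a set of curves $\mathcal F$ define
$$\Psi(\mathcal F)=\sup_{y\in\mathcal F}\int_0^T\langle e,y(t)\rangle\,dt.$$
This functional is Lipschitz for every $d_p$, so it suffices to bound the risk of estimating it.

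Let $K=\lceil\sqrt{\log n}\rceil$. Choose $h$ with $T/h$ an integer and $nh^{2\beta+d}\asymp e^{-4K}$. In this subsection, define σ by $\sigma^m=c_0h^\beta$, with $c_0\in(0,1)$ small. Then $\sigma\ge c\delta_ne^{-4K}$. Since $\beta\ge m$, also $\sigma\le c_0^{1/m}h$.

Let $0\le\psi\le1$ be smooth and compactly supported, with $\psi(y)=1$ for $|y|\le T$. For $\theta\in[-z_0,z_0]^{T/h}$ put
$$z_\theta(t,y)=\psi(y/h)\sum_{j=0}^{T/h-1}\theta_j\varphi(t/h-j),\qquad D_\theta(x)=D[\sigma,z_\theta(x)].$$
The derivatives of $D_\theta$ of order $j=1,\dots,l+1$ are bounded by $Cc_0h^{\beta-j}$. The directions have Lipschitz constant at most $C\sigma/h$. Hence $D_\theta\in\mathcal D_\beta^{\rm Lip}$ if $c_0$ is small.

Every fiber satisfies $|y|\le T\sigma\le Th$, so it stays where $\psi(y/h)=1$. Consequently
$$\Psi(\mathcal F_{D_\theta})=\Psi(\mathcal B_{D_\theta})=\sigma\int_0^T(T-t)\Lambda(z_\theta(t,0))\,dt=\sigma h\sum_j(T-jh)\Phi(\theta_j)+O(\sigma h).$$
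Draw the $\theta_j$ independently, either all from $\pi_+$ or all from $\pi_-$. The two prior means of Ψ differ by at least $c\sigma e^{-CK}$. The standard deviations are $O(\sigma\sqrt h)$, which is negligible in comparison.

It remains to show that the two mixture laws of the data are close. First drop the remainder in (6). Uniformly in θ, the Kullback–Leibler divergence between the original and modified laws is at most
$$Cn\sigma^{2m+2}h^{d-1}\le C\sigma^2/h\to0.$$

In the modified model, condition on the design. The blocks of observations in the supports of different bumps are independent. Block $j$ has a sufficient statistic with law $N(\tau_j\theta_j,1)$, where $\tau_j^2\le C\sigma^{2m}n_j$ and $n_j$ is the size of the block. By Chernoff's bound, $\max_jn_j\le Cnh^d$ with probability tending to one. On this event $\tau_j\le Ce^{-2K}$.

Expand the two mixtures for block $j$ in Hermite polynomials. Since the first $K$ moments agree, their $\mathcal L_1$-distance is at most
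$$\Big(\sum_{k>K}\frac{4(z_0\tau_j)^{2k}}{k!}\Big)^{1/2}\le e^{-K^2}\le\frac1n$$
for large $n$. There are $T/h=o(n)$ blocks, so the total variation distance between the full mixtures tends to zero.

By the method of two fuzzy hypotheses [24, §2.7.4], every estimator of Ψ has maximal risk at least $c\sigma e^{-CK}$. This proves Theorem 1. ∎

### 4.5. Proof of Theorem 3

Put $\Lambda_\pm=\Lambda(\pm z_0)$, so that $\Lambda_-<\Lambda_+$. Let $g:\mathbf R\to[-z_0,z_0]$ be smooth, equal to $-z_0$ on $(-\infty,\Lambda_-]$ and to $z_0$ on $[\Lambda_+,\infty)$. Since $\beta<m$, there is $\gamma>\beta+1$ with $\gamma m\ge(\gamma+1)\beta$. For a small $\kappa>0$ and $t>0$ define
$$\sigma(t)=\kappa t^\gamma,\qquad w(t)=\int_0^t\sigma(s)\,ds,\qquad D^*(t,y)=D\big[\sigma(t),\,g(\langle e,y\rangle/w(t))\big].$$
For $t\le0$ put $\sigma=w=0$ and $D^*=D[0,0]$. We use this field only for $t$ in a fixed bounded interval, on which $\sigma\le\min(1,U)$.

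We check its smoothness. The components corresponding to moments of order $k<m$ are constant multiples of $\sigma(t)^k$, and they satisfy the Hölder bounds for small κ. For the other components, each differentiation costs at most a factor $C/w$. Their derivatives of order $j\le l+1$ are therefore bounded, for $t>0$, by
$$C\sigma^mw^{-j}\le C\kappa^{m-\beta}w^{\beta-j}.$$
In particular, those of order at most $l$ extend continuously by zero to $t\le0$. For the Hölder condition at $x,x'$, use the bound with $j=l$ if $|x-x'|\ge\frac12\max(w(t),w(t'))$, and the bound with $j=l+1$ otherwise. Thus, for small κ and every $\eta\in(0,1]$, the translates
$$D_\pm(t,y)=D^*(t+\eta,\ y+\Lambda_\pm w(\eta)e)$$
belong to $\mathcal D_\beta$ and satisfy (O).

For $t\ge0$ their directions are smooth. Substitution shows that their outer branches are
$$y_\pm(t)=\Lambda_\pm\big(w(t+\eta)-w(\eta)\big)e.$$
By the comparison principle for scalar equations, these curves maximize $\langle e,y(t)\rangle$ over the respective fans. Since $w(t+\eta)-w(\eta)\ge w(t)$, the two values of Ψ differ by at least $(\Lambda_+-\Lambda_-)\int_0^Tw$, for either target and for every η.

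As $\eta\to0$, we have $\sup_G|D_+-D_-|\to0$. For fixed $n$, the total variation distance between the two laws of the data then tends to zero. Le Cam's two-point inequality gives a positive lower bound independent of $n$. ∎

### 4.6. Proof of Theorem 4

By (8), it suffices to prove a uniform Lipschitz bound for the one-dimensional projections of $V_D$. Restrict to a line through a point of $G_0$, with arc-length parameter τ. We obtain measures $\nu^\tau$ on $\mathbf R$, $|\tau|\le c$, with supports $S_\tau$. Since $G_0$ is convex, it is enough to show that
$$\limsup_{\tau\to0}d_H(S_\tau,S_0)/|\tau|\le C. \tag{13}$$

Call a function *regular* if its $C^{m-1,1}$-norm on an interval $|\tau|\le c$ is at most $C$. The moments $s_0,\dots,s_m$ are regular. We use two classical facts.

(a) The square root of a nonnegative regular function is $C$-Lipschitz on a smaller interval (Glaeser's inequality [15]).

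(b) If $|f|\le Cr^k$ on $[-cr,cr]$ and $f^{(k-1)}$ is $C$-Lipschitz there, then $|f^{(j)}|\le C'r^{k-j}$ there for $j<k$ (the Landau–Kolmogorov inequality).

Dividing by the total mass and subtracting the mean, we may assume $s_0=1$ and $s_1=0$. The masses remain at least $c$. So $S_\tau\subset[-C\varsigma,C\varsigma]$, where $\varsigma=\sqrt{s_2}$ is Lipschitz by (a). If $\varsigma(0)=0$, (13) follows.

Otherwise divide both τ and the atoms by $\varsigma(0)$, which does not change (13). The new moments $\varsigma(0)^{-k}s_k(\varsigma(0)\tau)$, $k\le m$, are bounded on $|\tau|\le c$. Their derivatives of order $m-1$ have Lipschitz constant at most $C\varsigma(0)^{m-k}\le C$. By (b) they are regular. We may therefore assume $\varsigma\asymp1$.

The monic orthogonal polynomial of degree two is $P(u)=u^2-(s_3/s_2)u-s_2$. Its roots $y_1<y_2$ are at least $2\varsigma$ apart, so they are regular. For $R=2$ they are the atoms, and (13) follows.

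Let $R=3$ and $b=(\int P^2d\nu^\tau)^{1/2}$. By (a), $b$ is Lipschitz. Each atom is within $Cb$ of a root of $P$. Since $\varsigma\ge c$, each root is also within $Cb$ of an atom. This proves (13) if $b(0)=0$.

If $b(0)>0$, then $b\asymp b(0)$ on $|\tau|\le cb(0)$. There the three atoms $v_1,v_2,v_3$ are the eigenvalues of the Jacobi matrix
$$\begin{pmatrix}0&\varsigma&0\\ \varsigma&s_3/s_2&b/\varsigma\\0&b/\varsigma&z\end{pmatrix},\qquad z=b^{-2}\int uP^2\,d\nu^\tau .$$
All entries other than $z$ are $C$-Lipschitz. Taking the trace gives $z=v_1+v_2+v_3-y_1-y_2$. Hence $|z-y_j|\le Cb(0)$ for some $j$. The same $j$ works on the whole interval: by continuity if $b(0)$ is small, and trivially otherwise.

The regular function $f=b^2(z-y_j)=\int(u-y_j)P^2d\nu^\tau$ is thus $O(b(0)^3)$ on this interval. By (b), $|f'(0)|\le Cb(0)^2$. Differentiating $z=y_j+f/b^2$ gives $|z'(0)|\le C$. Weyl's eigenvalue inequality now yields (13). ∎

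Corollary 1 follows from Theorems 1–4.

## 5. Remarks and conclusion

The condition $M\ge2R$ cannot be dropped. If $M\le2R-2$, the constant tensors $D[\sigma,z_0]$ and $D[\sigma,-z_0]$ coincide, although their fibers differ.

Under the assumptions of Theorem 1, the minimax rate for $V_D(x)$ at one point of $G_0$ is $\delta_n$. For the upper bound, project (11) with $h=h_0$ onto the tensors of the form (2) and apply Lemma 1. For the lower bound, use two fields $D[\sigma,z(\cdot)]$ with $\sigma\asymp\delta_n$ that differ by one bump of width $h_0$. Thus branching curves are strictly easier to estimate than their tangents, but by less than any power of $n$.

Imposing Lipschitz directions when $\beta<2R-1$ does not restore the nondegenerate rate. That class contains $\mathcal D_m^{\rm Lip}$ with a smaller $L$, so Theorem 1 gives the lower bound $n^{-1/(4R-2+d)}e^{-C\sqrt{\log n}}$. We have not proved a matching upper bound in that case.

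Several other questions remain open. For $R\ge4$, Lipschitz dependence of the directions is an assumption of Theorem 2. The constants multiplying $\sqrt{\log n}$ in Theorems 1 and 2 are not shown to agree. Our least favorable fields have smooth tensors but rapidly varying weights, so separate smoothness bounds on the weights may lead to other rates. Finally, the estimator uses the parameters of the class and a search over that class. An adaptive and computationally efficient version would be needed for use on brain scans.
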